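# Branching versus Cutting for Separable Piecewise Linear Optimization: A Square-Root Trade-off and the Number of Binary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the separable piecewise linear optimization knapsack polytope with $n$ variables and $T$ segments per variable. We ask how many polytopes, each with a linear extended formulation of size $T^s$, are needed to obtain it exactly as the convex hull of their union. For fixed integers $s\ge1$ and $n>4s$, and large $T$, we show that the worst-case number lies between $T^{n-2\sqrt{sn}}$ and $T^{n-2\sqrt{sn}+2s+2}$. Hence a mixed-binary linear formulation with $T^s$ inequalities that is exact for all objectives needs $(n-2\sqrt{sn})\log_2T$ binary variables in the worst case. When $s/n$ is small, this nearly matches the logarithmic formulation of Vielma and Nemhauser. The same bounds hold with semi-continuous constraints.

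Keywords: piecewise linear optimization, knapsack problem, special ordered set, extended formulation, disjunctive programming, semi-continuous variables

## 1 Introduction

Separable piecewise linear optimization (SPLO) is usually solved by combining disjunctions with strong linear relaxations. Its basic case has a single knapsack constraint:

$$\max\Big\{\sum_{j\in N}f_j(x_j):\ \sum_{j\in N}\alpha_jx_j\le b,\ \ 0\le x_j\le d_j^T\ \ \forall j\in N\Big\}.$$

Here $N=\{1,\dots,n\}$, $\alpha_j\ne0$, and $f_j$ is continuous and piecewise linear with breakpoints $0=d_j^0<\dots<d_j^T$. Writing $x_j=\sum_kd_j^k\lambda_j^k$ and $a_j^k=\alpha_jd_j^k$ makes the objective linear. The constraints become

$$\sum_{j\in N}\sum_{k=0}^Ta_j^k\lambda_j^k\le b,\tag{1}$$

$$\sum_{k=0}^T\lambda_j^k=1,\quad\lambda_j\ge0\qquad\forall j\in N,\tag{2}$$

together with the SOS2 condition [3] that each $\lambda_j$ is supported on one index or on two consecutive indices. Let $S$ be the resulting set. The *SPLO knapsack polytope* is $P=\operatorname{conv}(S)$.

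Keha et al. [10] and Zhao and de Farias [19] strengthen (1)–(2) by lifted convexity and lifted cover inequalities. These cuts can be combined with SOS2 branching or with binary variables. The formulation of Vielma and Nemhauser [17] uses $n\lceil\log_2T\rceil$ binary variables and $O(nT)$ inequalities. In either approach the underlying disjunction has $T^n$ terms. We ask how much of this disjunction could be saved by better inequalities. To cover all future families of cuts, we allow arbitrary inequalities, auxiliary variables and disjunctions.

The *extension complexity* $\operatorname{xc}(Q)$ of a polytope $Q$ is the least number of inequalities in a linear system whose solution set has $Q$ as an affine image. Equations are not counted.

**Definition 1** *A disjunctive description of $P$ of width $m$ is a list of polytopes $P_1,\dots,P_R$ such that $P=\operatorname{conv}(P_1\cup\dots\cup P_R)$ and $\operatorname{xc}(P_i)\le m$ for all $i$. The least possible $R$ is denoted $R(P,m)$.* □

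For example, take a branch-and-cut tree that is fixed before the objective is known and has at most $m$ inequalities at each leaf. If its best leaf bound is the optimal value for every objective, then its leaves form such a description.

Our main result is that, for fixed integers $s\ge1$ and $n>4s$ and all large $T$,

$$T^{\,n-2\sqrt{sn}}\ \le\ \max_PR(P,T^s)\ \le\ T^{\,n-2\sqrt{sn}+2s+2}.\tag{3}$$

Merging terms of the standard disjunction [2] saves only about $s$ in the exponent. By (3), the best saving that can be guaranteed is $2\sqrt{sn}-O(s)$. The lower bound also implies that no mixed-binary linear formulation with $T^s$ inequalities can, for all $P$, dispense with more than about a fraction $2\sqrt{s/n}$ of the binary variables of [17]. These statements concern exact descriptions that serve all objectives. They do not bound the work needed for one given objective.

Section 2 reviews related results and fixes notation. Section 3 proves the lower bound in (3) and its consequence for binary variables. Section 4 proves the upper bound. It also shows that improving the coefficient $2$ in the bound on binary variables would prove $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$. Section 5 treats semi-continuous variables, and Section 6 lists open questions.

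## 2 Earlier Work, Conventions, and Notation

We require very little of a formulation.

**Definition 2** *A binary formulation of $P$ is a system of linear equations and inequalities in $\lambda$, further continuous variables, and binary variables, whose feasible set projects onto a set with convex hull $P$. Its size is its number of inequalities.* □

If the projection had to equal $S$, counting arguments such as the midpoint lemma of Lubin et al. [11] would apply. They give nothing when only the convex hull is prescribed.

Lower bounds in the convex hull setting were developed by Hildebrand et al. [9] and Cevallos et al. [4]. For 0-1 knapsack problems with $\nu$ items, Schade et al. [15] showed that formulations of polynomial size can require $\Omega(\nu/\log^2\nu)$ integer variables. Unlike us, they allow general integers. Improving on [8, 14], Pelleriti and Pokutta [13] recently found 0-1 knapsack polytopes of extension complexity $2^{\Omega(\nu)}$. If about $\log_2T$ items are packed into each piecewise linear variable, these results yield at best an unspecified constant fraction of $n\log_2T$ binary variables. We obtain the leading constant $1$ as $s/n\to0$. We know of no earlier result that determines this constant or the second-order term in (3).

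Our lower bound starts from the factorization argument of Yannakakis [18]. Its inequalities are cyclic analogues of the parity inequalities used by Göös et al. [8]. From Chan et al. [5] we take the idea that a factor of high entropy is sensitive to few coordinates and can be tested against a pseudo-distribution. Our test function is a truncated positive kernel, and such a kernel is also used in [13]. What we add is a statement about every individual vertex in a polytope $Q\subseteq P$ of small extension complexity, in a form that can be iterated.

Our upper bound is related to the subset sum algorithms of Schroeppel and Shamir [16], Dinur et al. [7] and Austrin et al. [1], which fix intermediate sums in order to save memory. A square-root saving in the exponent is familiar from [7].

Throughout, $n$ and $s$ are fixed and $T$ is large in terms of them. Constants in $O(\cdot)$ may depend on $n$ and $s$, and $\tilde O(\cdot)$ also hides a fixed power of $\log T$. We write $[q]=\{1,\dots,q\}$ and $e(\theta)=\exp(2\pi i\theta)$. For a probability distribution $p$ on $\mathbb Z_M$ we put $\hat p(\xi)=\sum_hp(h)e(h\xi/M)$. We assume $S\neq\emptyset$.

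We will use the following form of the description of vertices in [10, 19]. Given $j\in N$ and $y\in\{0,\dots,T\}^{N-\{j\}}$, let $\chi(y)$ be the vector $(\lambda_i)_{i\ne j}$ with $\lambda_i^{y_i}=1$ and all other entries $0$. Let $\sigma(y)=\sum_{i\ne j}a_i^{y_i}$.

**Lemma 1** *There are $O(T)$ triples $(j,J,\psi)$, with $j\in N$, $J$ a closed interval and $\psi$ an affine map, such that the families $\{\psi(\chi(y)):\sigma(y)\in J\}$ lie in $S$ and together contain all vertices of $P$.*

**Proof** The set $S$ is a union of products of segments, each intersected with the halfspace (1). So at a vertex of $P$ all variables except at most one, say $x_j$, are at breakpoints, and one of two cases occurs.

In a family of the *first kind*, $\lambda_j^k=1$ for a given $k$, and $J=(-\infty,b-a_j^k]$. In a family of the *second kind*, $\lambda_j$ is supported on $\{k-1,k\}$ and (1) is tight. Then $J$ has endpoints $b-a_j^{k-1}$ and $b-a_j^k$. In both cases $\lambda$ is an affine function of $\chi(y)$. □

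## 3 A Lower Bound for All Disjunctions

Following [10, 19], we call $N$ a *minimal cover* (at the last breakpoints) if all $\alpha_j$ are positive, $\sum_{j\in N}a_j^T>b$, and omitting any one term makes this sum at most $b$. Theorem 8 of [19] describes the polytope of a minimal cover completely under an additional condition on the last segments. Our hard instances are minimal covers too.

**Theorem 1** *Let $s\ge1$ and $n>4s$ be integers. For every sufficiently large $T$ there is an SPLO knapsack polytope $P$ with integer data, for which $N$ is a minimal cover, such that*

$$R(P,T^s)\ge T^{\,n-2\sqrt{sn}}.$$ □

**Corollary 1** *Every binary formulation of this $P$ of size at most $T^s$ has at least $(n-2\sqrt{sn})\log_2T$ binary variables.*

**Proof** Fixing the $\kappa$ binary variables in all feasible ways gives a disjunctive description of width $T^s$ with at most $2^\kappa$ terms. □

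The construction has the following parameters. Let $g$ be an integer nearest to $\sqrt{n/s}$, and put

$$D=\Big\lfloor\frac{n-s}{g}\Big\rfloor,\quad q=\Big\lfloor\frac T2\Big\rfloor,\quad m=T^s,\quad L=n^2,\quad\varepsilon=\frac1{8n^2L^n},\quad r=\lceil\log^3q\rceil .$$

We have $D\ge1$, because $g\le\sqrt n+\frac12\le\frac34n<n-s$. Let $M$ be a prime with

$$mq^D\log q\le M\le2mq^D\log q.\tag{4}$$

All data of the instance will be $O(M)$. The next example shows why a bound on $\operatorname{xc}(P)$ cannot replace our argument.

**Example 1** Let $n=400$ and $s=4$. Then $g=10$, $D=39$ and $M=\tilde O(T^{43})$. The convex hull of each family in Lemma 1 has a dynamic programming formulation with $O(TM)$ arcs. Taking their union by [2] gives $\operatorname{xc}(P)=\tilde O(T^{45})$. Nevertheless, a description of width $T^4$ needs at least $T^{320}$ terms. A binary formulation of size $T^4$ needs at least $320\log_2T$ binary variables, against $400\lceil\log_2T\rceil$ in [17]. □

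The proof of Theorem 1 takes three lemmas. The first provides the numbers from which the breakpoints are built.

**Lemma 2** *There are integers $w_j(k)\in\{0,\dots,M-1\}$, for $j\in N$ and $k\in[q]$, that are distinct for each fixed $j$ and have the following property. Let $\emptyset\ne A\subseteq N$, let $\mu\in\mathbb Z^A$ satisfy $0<|\mu_j|\le L$ for all $j\in A$, and let $c\in\mathbb Z_M$. Let $p$ be any probability distribution on $\mathbb Z_M$ with*

$$q^{|A|}\max_hp(h)\le\varepsilon^2/18.\tag{5}$$

*Then the members of*

$$E(p,\mu,c)=\Big\{y\in[q]^A:\ \Big|\hat p\Big(c+\sum_{j\in A}\mu_jw_j(y_j)\Big)\Big|\ge\varepsilon\Big\}$$

*take fewer than $r$ different values in each coordinate.*

**Proof** To a sequence $h_1,\dots,h_\tau$ in $\mathbb Z_M$ we associate the set

$$\Gamma=\Big\{\xi\in\mathbb Z_M:\ \Big|\frac1\tau\sum_{i=1}^\tau e(h_i\xi/M)\Big|\ge\frac{2\varepsilon}3\Big\}.$$

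Take $\tau=\lceil C\varepsilon^{-2}\log M\rceil$ with $C$ a large absolute constant. There are at most $M^\tau=\exp(O(\log^2q))$ such sets, and they do not depend on $w$.

Given $p$, sample the $h_i$ independently from $p$. By Hoeffding's inequality and a union bound, with positive probability the displayed average is within $\varepsilon/3$ of $\hat p(\xi)$ for every $\xi$. For such a sequence,

$$\{\xi:|\hat p(\xi)|\ge\varepsilon\}\subseteq\Gamma\subseteq\{\xi:|\hat p(\xi)|\ge\varepsilon/3\}.$$

Parseval's identity gives $\sum_\xi|\hat p(\xi)|^2\le M\max_hp(h)$. So (5) implies

$$|\Gamma|\le\frac{M}{2q^{|A|}}.\tag{6}$$

Now choose all $w_j(k)$ independently and uniformly. Fix $A$, $\mu$, $c$, an index $j\in A$, and one of the sets $\Gamma$ that satisfies (6). Consider $r$ tuples $y\in[q]^A$ with distinct $j$-th coordinates. Their sums $c+\sum_{i\in A}\mu_iw_i(y_i)$ are independent and uniform in $\mathbb Z_M$, because $\mu_j$ is invertible modulo $M$. Hence the probability that some $r$ such tuples all have their sums in $\Gamma$ is at most

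$$\big(q^{|A|}|\Gamma|/M\big)^r\le2^{-r}.$$

There are $\exp(O(\log^2q))$ choices of $(A,\mu,c,j,\Gamma)$. So with probability $1-o(1)$ none of these events occurs, and then the stated property holds for all $p$ at once. Finally, the probability that a value is repeated for some $j$ is at most $nq^2/M=o(1)$. □

We fix such numbers. For the uniform distribution, $\hat p$ is the indicator of $\{0\}$, and by (4) condition (5) holds whenever $|A|\le D+s$. In particular,

$$\text{if }|A|\le D+s,\text{ any equation }\sum_{j\in A}w_j(y_j)=c\text{ has at most }r^n\text{ solutions.}\tag{7}$$

We next define the instance. By the pigeonhole principle there is an integer $t$ such that

$$V=\Big\{y\in[q]^n:\sum_{j\in N}w_j(y_j)=t\Big\}\quad\text{satisfies}\quad|V|\ge\frac{q^n}{nM}.\tag{8}$$

Put $\alpha_j=1$ and $b=2(n^2M+t)$. The variable $x_j$ has the *main* breakpoints $2(nM+w_j(k))$ and the *artificial* breakpoints $2(nM+w_j(k))+1$, for $k\in[q]$. If $T$ is odd, it also has the artificial breakpoint $2nM-1$. The $n$ last breakpoints sum to at least $b+n$, and any $n-1$ of them sum to at most $2(n-1)(n+1)M\le b$. So $N$ is a minimal cover.

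For $y\in V$, let $\lambda(y)$ be the point that puts each $x_j$ at its main breakpoint with label $y_j$. It is a 0-1 point of $S$, and hence a vertex of $P$.

Consider the face of $P$ on which (1) is tight and the weights of the breakpoint $0$ and of all artificial breakpoints vanish. No two main breakpoints are adjacent, so this face is

$$\operatorname{conv}\{\lambda(y):y\in V\}.\tag{9}$$

Inserting a breakpoint and fixing its weight at zero is the device by which [19, Section 5] models semi-continuity.

The next lemma is the main step.

**Lemma 3** *Let $Q\subseteq P$ be a polytope with $\operatorname{xc}(Q)\le m$, and let $\emptyset\ne U\subseteq N$. Let $X\subseteq V$ be a set of tuples that agree outside $U$ and satisfy $\lambda(y)\in Q$. Then there are*

*(a) $\tilde O(1)$ partial assignments, each fixing one coordinate in $U$, and*

*(b) $\tilde O(m)$ partial assignments, each fixing $D+1$ coordinates in $U$,*

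*such that every $y\in X$ extends at least one of them.*

**Proof** Assume $X\neq\emptyset$. Let $V'$ consist of all tuples of $V$ that agree with those of $X$ outside $U$. By (9), $P'=\operatorname{conv}\{\lambda(y):y\in V'\}$ is a face of $P$.

*Valid inequalities.* The sum $\sum_{j\in U}w_j(y_j)$ is constant on $V'$. Choose integers $c_j$, $j\in U$, that add up to this constant. For $h\in\{0,\dots,M-1\}$ define

$$\varphi_j=\varphi_j(y_j,h)=\frac{h\,(w_j(y_j)-c_j)}M+\frac1{2|U|},\qquad F(y,h)=\sum_{j\in U}\sin^2(\pi\varphi_j)-\frac1n.$$

For $y\in V'$ we have $\sum_j\varphi_j=\frac12$. Since $|\sin|$ is subadditive, $\sum_j|\sin(\pi\varphi_j)|\ge1$. With the Cauchy–Schwarz inequality this gives $0\le F(y,h)\le n$. For fixed $h$, the function $F$ is separable in $y$. It is therefore the value at $\lambda(y)$ of an affine function that is nonnegative on $P'$.

*Factorization.* The polytope $Q\cap P'$ is obtained from $Q$ by adding equations, so it has an extended formulation with at most $m$ inequalities. Fix a preimage of each $\lambda(y)$, $y\in X$, in this formulation. By Farkas' lemma,

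$$F(y,h)=\sum_{i=0}^mu_i(h)v_i(y)\qquad\forall y\in X,\ \forall h,\tag{10}$$

with $u_i,v_i\ge0$. Here $v_0=1$ and the other $v_i$ are slacks.

Discard the terms with $v_i=0$ on $X$, and rescale the others so that $\max_{y\in X}v_i(y)=1$. Then $u_i(h)\le n$. Let $\mathbb E$ denote the average over all $h$, and put $\bar u_i=\mathbb Eu_i$. Call $i$ *heavy* if $\bar u_i\ge\varepsilon/(m+1)$. For heavy $i$, the distribution $p_i(h)=u_i(h)/(M\bar u_i)$ satisfies

$$q^D\max_hp_i(h)\le\frac{q^Dn(m+1)}{\varepsilon M}=O\Big(\frac1{\log q}\Big).$$

So $p_i$ satisfies (5) whenever $|A|\le D$.

*The partial assignments.* For $0\neq\mu\in\mathbb Z^U$ with $\|\mu\|_\infty\le L$, write $E(p,\mu)$ for the set of Lemma 2 with $A=\operatorname{supp}\mu$ and $c=-\sum_j\mu_jc_j$. By definition,

$$\Big|\sum_hp(h)\,e(\mu\cdot\varphi)\Big|<\varepsilon\quad\text{unless the restriction of }y\text{ to }A\text{ lies in }E(p,\mu).\tag{11}$$

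For heavy $i$ and $j\in U$, let $B_{ij}$ collect the $j$-th coordinates of the members of $E(p_i,\mu)$, over all such $\mu$ with $j\in\operatorname{supp}\mu$ and $|\operatorname{supp}\mu|\le D$. Define $B_j$ in the same way from the uniform distribution, allowing $|\operatorname{supp}\mu|\le D+1$. By Lemma 2, each of these sets has at most $(2L+1)^nr=\tilde O(1)$ elements.

For (a), take all assignments of a value in $B_j$ to a coordinate $j\in U$. For (b), take, for each heavy $i$, all assignments to $D+1$ coordinates $j\in U$ of values in the respective sets $B_{ij}$. The numbers of assignments are as claimed.

Suppose that some $y\in X$ extends none of them. We fix this $y$ and define the real function

$$W(h)=\sum_{\substack{\mu\in\mathbb Z^U,\ \|\mu\|_\infty<L\\|\operatorname{supp}\mu|\le D}}\ \prod_{j\in U}\Big(1-\frac{|\mu_j|}L\Big)\,e(\mu\cdot\varphi).$$

Its coefficients are positive and sum to at most $L^n$. We derive incompatible bounds on $\mathbb E[WF]$.

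*Lower bound.* Let $i$ be heavy and put $A_i=\{j\in U:y_j\in B_{ij}\}$. Since $y$ extends no assignment in (b), $|A_i|\le D$. The terms of $W$ with $\operatorname{supp}\mu\subseteq A_i$ therefore add up to a complete product of Fejér kernels,

$$\prod_{j\in A_i}\frac1L\Big|\sum_{l=0}^{L-1}e(l\varphi_j)\Big|^2\ge0.$$

Every other term has in its support an index $j$ with $y_j\notin B_{ij}$, so the estimate in (11) applies to it. Hence $\mathbb E[Wu_i]\ge-\varepsilon L^n\bar u_i$.

If $i$ is not heavy, then $\mathbb E[Wu_i]\ge-\varepsilon L^n/(m+1)$. Moreover, $v_i(y)\le1$ and $\sum_i\bar u_iv_i(y)=\mathbb EF\le n$. So (10) yields

$$\mathbb E[WF]\ge-(n+1)\varepsilon L^n.\tag{12}$$

*Upper bound.* We have

$$F=\frac{|U|}2-\frac1n-\frac14\sum_{j\in U}\big(e(\varphi_j)+e(-\varphi_j)\big),$$

and the absolute values of these coefficients sum to at most $n$. Expand $WF$ as a trigonometric polynomial in $\varphi$. Since $D\ge1$, its constant term is

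$$\frac{|U|}2-\frac1n-\frac{|U|}2\Big(1-\frac1L\Big)=\frac{|U|}{2L}-\frac1n\le-\frac1{2n}.$$

All other terms have frequencies $\mu$ with $\|\mu\|_\infty\le L$ and $1\le|\operatorname{supp}\mu|\le D+1$. The absolute values of their coefficients sum to at most $nL^n$. Since $y_j\notin B_j$ for all $j\in U$, (11) with the uniform distribution gives

$$\mathbb E[WF]\le-\frac1{2n}+n\varepsilon L^n.\tag{13}$$

Together, (12) and (13) give $\frac1{2n}\le\frac{2n+1}{8n^2}$, which is false. □

**Lemma 4** *A polytope $Q\subseteq P$ with $\operatorname{xc}(Q)\le m$ contains $\tilde O(m^{g-1})$ of the points $\lambda(y)$, $y\in V$.*

**Proof** We show by induction on $|U|$ that, for $X$ as in Lemma 3 and each integer $0\le l\le g-1$,

$$|U|\le D+s+l(D+1)\quad\Longrightarrow\quad|X|=\tilde O(m^l).$$

If $|U|\le D+s$, this follows from (7). Otherwise $l\ge1$, and we apply Lemma 3. By induction, each assignment in (a) is extended by $\tilde O(m^l)$ members of $X$, and each assignment in (b) by $\tilde O(m^{l-1})$ members. Summing proves the implication. The induction has depth at most $n$, so the hidden factor remains a fixed power of $\log T$.

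The definition of $D$ gives $n-s\le gD+g-1$, that is, $n\le D+s+(g-1)(D+1)$. We may thus take $U=N$ and $l=g-1$. □

**Proof of Theorem 1** Let $P_1,\dots,P_R$ be a disjunctive description of width $m$. Each $P_i$ lies in $P$, and each vertex $\lambda(y)$ lies in some $P_i$. By (4), (8) and Lemma 4,

$$R\ge T^{\,n-D-gs}/(\log T)^{O(1)}.$$

Since $|g-\sqrt{n/s}|\le\frac12$,

$$D+gs\le\frac{n-s}g+gs=2\sqrt{sn}+\frac sg\Big(\big(g-\sqrt{n/s}\big)^2-1\Big)\le2\sqrt{sn}-\frac{3s}{4g}.$$

For large $T$, the factor $T^{3s/(4g)}$ exceeds the power of $\log T$. □

## 4 Product Disjunctions

We now show that the saving allowed by Theorem 1 is attained for every instance, up to $2s+2$ in the exponent.

**Theorem 2** *Let $s\ge1$ and $n\ge2$ be integers. For all sufficiently large $T$, every SPLO knapsack polytope $P$, with real coefficients of either sign, satisfies*

$$R(P,T^s)\le T^{\,n-2\sqrt{sn}+2s+2}.$$ □

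**Example 1 (Continued)** For $n=400$ and $s=4$, the worst-case number of terms lies between $T^{320}$ and $T^{330}$. Merging terms of the standard disjunction gives only about $T^{397}$. □

Put $\nu=n-1$. A *level set* is a set of the form

$$\Big\{y\in\{0,\dots,T\}^\nu:\ \sum_{i=1}^\nu w_i(y_i)=t\Big\},$$

where the $w_i(k)$ and $t$ now denote arbitrary integers. We first pass from intervals to level sets by rounding at several scales. Nederlof et al. [12] use this idea to reduce knapsack to subset sum.

**Lemma 5** *Each set $Y=\{y:\sigma(y)\in J\}$ of Lemma 1 is a union of $O(T)$ level sets whose data are integers with $O(T)$ bits.*

**Proof** We may assume that $Y\ne\emptyset$ and that $J=[J_0,J_1]$ is bounded. Consider unknowns $w_i(k)$, $J_0'$, $J_1'$, write $\sigma'(y)=\sum_iw_i(y_i)$, and impose

$$\begin{aligned}J_0'\le\sigma'(y)\le J_1'&\quad\text{if }y\in Y,\\ \sigma'(y)\le J_0'-1&\quad\text{if }\sigma(y)<J_0,\\ \sigma'(y)\ge J_1'+1&\quad\text{if }\sigma(y)>J_1.\end{aligned}$$

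A large multiple of the original data is a solution. There are $O(T)$ unknowns, and each inequality has at most $n$ nonzero coefficients, all equal to $\pm1$. Multiplication by a positive integer preserves feasibility. So Cramer's rule and Hadamard's inequality give an integer solution with entries of absolute value $2^{O(T)}$.

For $y\in Y$, let $\Delta=\min\{\sigma'(y)-J_0',\,J_1'-\sigma'(y)\}$. Let $\omega\ge1$ be the least power of two with $\Delta<2n\omega$, and put $\sigma_\omega(y)=\sum_i\lfloor w_i(y_i)/\omega\rfloor$.

Suppose that $\sigma_\omega(y')=\sigma_\omega(y)$. If $\omega=1$, then $\sigma'(y')=\sigma'(y)$. If $\omega>1$, then $|\sigma'(y')-\sigma'(y)|<n\omega\le\Delta$. In both cases $y'\in Y$, so the level set of $\sigma_\omega$ through $y$ lies in $Y$.

There are $O(T)$ possible values of $\omega$. For each of them, $\sigma_\omega(y)$ is an integer within $3n$ of $J_0'/\omega$ or of $J_1'/\omega$, which leaves $O(1)$ possibilities. □

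Let $z=\lfloor T^s/n\rfloor$. A *word* is an assignment of values in $\{0,\dots,T\}$ to consecutive positions in $[\nu]$. A *small product* is a set $Y_1\times\dots\times Y_g$ with $g\le n$, where the positions are split into $g$ consecutive groups and $Y_i$ is a set of at most $z$ words on the $i$-th group. A group may be empty.

**Lemma 6** *Every level set can be partitioned into $O\big(T^{\,n+2s-2\sqrt{s(n+s)}}\big)$ small products.*

**Proof** The *weight* of a word is the sum of the $w_i(y_i)$ over its positions. For each starting position, we define *open* words and *blocks* by induction on length.

The empty word is open. A nonempty word is a *candidate* if deleting its last letter leaves an open word. List the candidates with given positions and given weight in lexicographic order. Cut the list into blocks of exactly $z$ words and a *remainder* of fewer than $z$ words, and declare the words of the remainder open. We also regard the empty word as forming a remainder by itself.

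On $\ell$ given positions there are at most $(T+1)^\ell/z=O(T^{\ell-s})$ blocks and $O(T^\ell)$ nonempty remainders. If the weight is also given, there is at most one remainder. There are then at most $T+1$ blocks, since each possible last letter is preceded by at most $z$ open words of the required weight.

Read a member $y$ of the level set from left to right. Whenever the current word belongs to a block, cut there and begin a new word. This places $y$ in a product $Y_1\times\dots\times Y_g$ in which $Y_1,\dots,Y_{g-1}$ are blocks and $Y_g$ is a remainder. All members of this product have the same total weight and are cut in the same way. So these small products partition the level set.

It remains to count them. There are $O(1)$ choices of $g$ and of the lengths $\ell_1,\dots,\ell_g$, which sum to $\nu$. Fix one choice. Selecting the factors independently gives $O(T^{\nu-(g-1)s})$ possibilities. However, the weight of any one factor is determined by the others. We may therefore subtract from the exponent any one of the numbers

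$$\ell_1-s-1,\ \dots,\ \ell_{g-1}-s-1,\ \ell_g.$$

Their average is $(n+s)/g-s-1$. Subtracting the largest leaves an exponent of at most

$$n+2s-gs-\frac{n+s}g\le n+2s-2\sqrt{s(n+s)}.$$ □

**Proof of Theorem 2** Apply Lemmas 5 and 6 to each family $(j,J,\psi)$ of Lemma 1. For each resulting small product $Y$, take the polytope

$$P_Y=\psi\big(\operatorname{conv}\chi(Y)\big).$$

It lies in $P$, and every vertex of $P$ lies in some $P_Y$. The convex hull of a product is the product of the convex hulls. So $P_Y$ is an affine image of a product of at most $n$ simplices with at most $z$ vertices each, and $\operatorname{xc}(P_Y)\le nz\le T^s$.

The number of polytopes is $O(T^{\,n+2s+2-2\sqrt{s(n+s)}})$. This is below the stated bound for large $T$. □

The terms in Theorem 2 need not come from a single small binary formulation, so that theorem does not show Corollary 1 to be tight. It does lead to an obstacle to improving the corollary.

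**Theorem 3** *Suppose that $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. Then there is an absolute constant $c$ such that, for all integers $s\ge1$ and $n\ge2$ and all sufficiently large $T$, every SPLO knapsack polytope has a binary formulation of size at most $T^{s+c}$ with at most $\lceil(n-2\sqrt{sn}+2s+2)\log_2T\rceil$ binary variables.*

**Proof** The $O(T^2)$ level sets in the proof of Theorem 2, each labelled by $j$, $k$ and the kind of its family, can be written down in $O(T^4)$ bits. Number the products by their level set and then by their lexicographically first member. Let a binary vector $\iota$ of the stated length encode this number, with unused values denoting the first product. By repeating words and adding empty groups, give every product $n$ factors of $z$ words each.

Define the following Boolean functions of $\iota$:

- $o_{iljk}=1$ iff the $l$-th word of the $i$-th factor assigns the value $k$ to variable $j$;
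- $o'_{jk}=1$ iff $j$ is the distinguished index of the family and $k$ is its breakpoint or an endpoint of its segment;
- $o''=1$ iff the family is of the first kind.

These can be computed in polynomial space from the list of level sets, $z$, $\iota$ and the subscripts, even when $n$ is part of the input. Indeed, to decide whether a word is open, or to find its block, enumerate the words with the same positions and weight, test recursively which are candidates, and count. The recursion has depth at most $n$. Products and their words can then be enumerated with counters.

By the hypothesis, each of these $O(T^{s+1})$ functions has a circuit of AND and NOT gates of size $O(T^{c'})$, where $c'$ is an absolute constant. As in [18], represent each gate by a continuous variable and the standard linear constraints. These force the correct values whenever $\iota$ is binary. Add (2) and

$$\theta_{il}\ge0,\qquad\sum_l\theta_{il}=1,\qquad0\le\eta_{iljk}\le\theta_{il},\qquad\eta_{iljk}\le o_{iljk},$$

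$$\lambda_j^k\le o'_{jk}+\sum_{i,l}\eta_{iljk},\qquad0\le b-\sum_{j,k}a_j^k\lambda_j^k\le\Big(|b|+\sum_j|a_j^T|\Big)o''.$$

Fix $\iota$, and let $Y$ be its product. If $j$ is not the distinguished index, then $\lambda_j^k\le\sum_{i,l}\theta_{il}o_{iljk}$. Both sides sum to $1$ over $k$, so equality holds. These variables therefore range over $\operatorname{conv}\chi(Y)$, and the remaining constraints determine the distinguished $\lambda_j$ as in Lemma 1. Hence the feasible set for $\iota$ projects onto $P_Y$. The size of the formulation is $O(T^{s+1+c'})$. □

Taking $s$ large, and then $n$ much larger than $s$, we obtain the following. If Corollary 1 held for all $s\ge1$ and $n>4s$, for some choice of instances, with $2\sqrt{sn}$ replaced by $\gamma\sqrt{sn}$ for a constant $\gamma<2$, then $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$.

## 5 Extension to Semi-Continuous Constraints

A semi-continuous constraint [6] forbids an open interval of values of a variable. As in [19], we take this interval for $x_j$ to be $(d_j^{k_j^*-1},d_j^{k_j^*})$, with $k_j^*\in[T]$. Let $P_{SC}$ be the convex hull of the points of $S$ that satisfy these constraints.

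**Theorem 4** *For every choice of the indices $k_j^*$, Theorem 1, Corollary 1 and Theorem 2 hold, under their respective assumptions, with $P_{SC}$ in place of $P$.*

**Proof** No breakpoint is forbidden, so all points $\lambda(y)$, $y\in V$, remain feasible. The equations that define (9) thus define the same polytope as a face of $P_{SC}$. The lower bound used no other property of $P$.

For the upper bound, the feasible set is a union of products of breakpoints and permitted segments, each intersected with (1). Lemma 1 therefore holds after we delete the families of the second kind that belong to forbidden segments. The rest of the proof is unchanged. □

## 6 Further Research

The exponents in (3) differ by $2s+2$. This determines the saving to first order when $s/n$ is small, but it leaves open the exact curve when $s$ is proportional to $n$. Our hard instances are random and need $T$ to be large in terms of $n$. Explicit instances, and bounds for moderate $T$, would be of interest.

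The proof of Corollary 1 counts assignments to the integer variables. We do not know whether the same bound holds for general integer variables of unbounded range. Nor do we know whether the lower bound in (3) survives when the terms may have semidefinite formulations.

Finally, the disjunctions of Theorem 2 fix rounded sums over groups of variables, whereas SOS2 branching restricts one variable at a time. It would be worth testing whether branching on such sums helps in practice when combined with the cuts of [10, 19].

## References

[1] P. Austrin, P. Kaski, M. Koivisto, and J. Määttä, "Space–Time Tradeoffs for Subset Sum: An Improved Worst Case Algorithm," *Proceedings of ICALP*, 2013, arXiv:1303.0609.

[2] E. Balas, "Disjunctive Programming: Properties of the Convex Hull of Feasible Points," *Discrete Applied Mathematics* 89, 3-44 (1998).

[3] E.M.L. Beale and J.A. Tomlin, "Special Facilities in a General Mathematical Programming System for Nonconvex Problems Using Ordered Sets of Variables," *Proceedings of the Fifth International Conference on Operations Research*, 1970, pp. 447-454.

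[4] A. Cevallos, S. Weltge, and R. Zenklusen, "Lifting Linear Extension Complexity Bounds to the Mixed-Integer Setting," *Proceedings of SODA*, 2018, arXiv:1712.02176.

[5] S.O. Chan, J.R. Lee, P. Raghavendra, and D. Steurer, "Approximate Constraint Satisfaction Requires Large LP Relaxations," *Journal of the ACM* 63, Article 34 (2016).

[6] I.R. de Farias Jr. and M. Zhao, "A Polyhedral Study of the Semi-Continuous Knapsack Problem," *Mathematical Programming* 142, 169-203 (2013).

[7] I. Dinur, O. Dunkelman, N. Keller, and A. Shamir, "Efficient Dissection of Composite Problems, with Applications to Cryptanalysis, Knapsacks, and Combinatorial Search Problems," *Proceedings of CRYPTO*, 2012.

[8] M. Göös, R. Jain, and T. Watson, "Extension Complexity of Independent Set Polytopes," *SIAM Journal on Computing* 47, 241-269 (2018).

[9] R. Hildebrand, R. Weismantel, and R. Zenklusen, "Extension Complexity Lower Bounds for Mixed-Integer Extended Formulations," *Proceedings of SODA*, 2017, pp. 2342-2350.

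[10] A.B. Keha, I.R. de Farias Jr., and G.L. Nemhauser, "A Branch-and-Cut Algorithm without Binary Variables for Nonconvex Piecewise Linear Optimization," *Operations Research* 54, 847-858 (2006).

[11] M. Lubin, J.P. Vielma, and I. Zadik, "Mixed-Integer Convex Representability," *Mathematics of Operations Research* 47, 720-749 (2022).

[12] J. Nederlof, E.J. van Leeuwen, and R. van der Zwaan, "Reducing a Target Interval to a Few Exact Queries," *Proceedings of MFCS*, 2012.

[13] N. Pelleriti and S. Pokutta, "Exponential Lower Bounds for Linear and Semidefinite Formulations and Their Approximations via Bounded Independence," arXiv:2612.35578 (2026).

[14] S. Pokutta and M. Van Vyve, "A Note on the Extension Complexity of the Knapsack Polytope," *Operations Research Letters* 41, 347-350 (2013).

[15] J. Schade, M. Sinha, and S. Weltge, "Lower Bounds on the Complexity of Mixed-Integer Programs for Stable Set and Knapsack," arXiv:2308.16711 (2023).

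[16] R. Schroeppel and A. Shamir, "A $T=O(2^{n/2})$, $S=O(2^{n/4})$ Algorithm for Certain NP-Complete Problems," *SIAM Journal on Computing* 10, 456-464 (1981).

[17] J.P. Vielma and G.L. Nemhauser, "Modeling Disjunctive Constraints with a Logarithmic Number of Binary Variables and Constraints," *Mathematical Programming* 128, 49-72 (2011).

[18] M. Yannakakis, "Expressing Combinatorial Optimization Problems by Linear Programs," *Journal of Computer and System Sciences* 43, 441-466 (1991).

[19] M. Zhao and I.R. de Farias Jr., "Branch-and-Cut for Separable Piecewise Linear Optimization: New Inequalities and Intersection with Semi-Continuous Constraints," manuscript, November 2010.
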